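# Tight approximation thresholds for parametric covering problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 0–1 covering problems with $m$ constraints whose demands, nonnegative costs, and nonnegative weights are affine functions of a fixed number $K$ of parameters. The task is to find a list of solutions that contains, for every parameter vector, a solution that is exactly feasible and nearly optimal.

We determine the approximation ratios that lists of polynomial size can guarantee. If the weights do not depend on the parameters, the ratio $K+1+\epsilon$ is attainable and $K+1-\epsilon$ is not. If the weights may depend on the parameters, the threshold is $2$ for one parameter and $\Theta(\log m/\log\log m)$ for two or more. The lower bounds are unconditional. We also give two polynomial-time algorithms. For fixed weights, the first turns a non-parametric $\beta$-approximation into a parametric $(K+1+\epsilon)\beta$-approximation. The second achieves the ratio $\mathcal O(\log m)$ in general, which is optimal unless $\mathrm P=\mathrm{NP}$.

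*Keywords:* Parametric optimization problems, Approximation algorithms, Covering problems

## 1. Introduction

The minimization version of the 0–1 knapsack problem asks for a cheapest set of items whose total weight reaches a given demand. With $m$ such demands, one obtains the 0–1 covering problem. It contains set cover, and complementing its variables yields the constraints of the multidimensional knapsack problem. It can be approximated within a factor of $\mathcal O(\log m)$ [1], and this order is optimal unless $\mathrm P=\mathrm{NP}$ [2].

In the (linear) $K$-parametric 0–1 covering problem, all data are affine functions, with rational coefficients, of a vector $\lambda$ from a rational polyhedron $\Lambda\subseteq\mathbb R^K$:

$$
\begin{aligned}
\min\quad&\sum_{i=1}^n c_i(\lambda)\cdot x_i\\
\text{s.t.}\quad&\sum_{i=1}^n w_{ji}(\lambda)\cdot x_i\ge B_j(\lambda)&&\text{for } j=1,\dots,m\\
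&x_i\in\{0,1\}&&\text{for } i=1,\dots,n.
\end{aligned}
$$

Throughout, we assume that the costs $c_i$ and the weights $w_{ji}$ are nonnegative on $\Lambda$ and that the set of all items is feasible for every $\lambda\in\Lambda$. The weights are *fixed* if they do not depend on $\lambda$. We identify solutions with sets of items and write $L$ for the encoding length of the instance. The number $K$ is a constant, on which hidden constants and degrees of polynomials may depend. The number $m\ge4$ is part of the input, and logarithms are binary.

An *$\alpha$-approximation set* is a family of solutions that contains, for each $\lambda\in\Lambda$, a solution that is feasible at $\lambda$ and costs at most $\alpha$ times the optimum at $\lambda$. Carstensen [3] showed that $\alpha=1$ can require exponentially many solutions already for a knapsack problem with one parameter in its objective, and she asked what can be achieved by approximation. This question is now well understood for parameters in the objective. Parameters in the constraints pose an additional difficulty: a small change of $\lambda$ hardly affects the cost of a solution, but it can destroy its feasibility.

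### 1.1. Previous work

Giudici, Halffmann, Ruzika, and Thielen [4] gave the first approximation scheme for the knapsack problem with parametric profits. They subdivide the parameter space according to the signs of polynomially many affine functions. Holzhauser and Krumke [5] obtained an FPTAS for the same problem. For broad classes of problems with parametric objectives and a fixed feasible set, any approximation algorithm can be made parametric at the loss of a factor $1+\epsilon$. This holds for one parameter [6], for several parameters [7], and for polyhedral parameter sets with dependencies of either sign, provided that objective values are nonnegative [8]. A survey is given in [9].

Less is known when the feasible set varies. Halman, Holzhauser, and Krumke [10] gave an FPTAS for a single knapsack constraint whose weights depend on one parameter. Nemesch, Ruzika, Thielen, and Wittmann [11] recently studied linear programs with one parameter in the right-hand side. They obtain approximation schemes under sufficient conditions, or by allowing a violation of the right-hand sides. Approximate Pareto curves [12] also relax the bounds that they are asked to meet. For non-parametric problems on independence systems with constantly many budgets, such violations can be removed [13].

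We are not aware of published bounds on the ratio attainable with exact feasibility when an unbounded number of covering constraints depend on the parameters.

### 1.2. Our contribution

We determine which ratios can be guaranteed by approximation sets of polynomial size.

| Data depending on $\lambda$ | Attainable | Not attainable |
|---|---|---|
| Costs | $1+\epsilon$ [8] | |
| Costs and demands | $K+1+\epsilon$ (Theorem 3) | $K+1-\epsilon$ (Theorem 9) |
| All data, $K=1$ | $2+\epsilon$ (Proposition 4) | $2-\epsilon$ (Theorem 9) |
| All data, $K\ge2$ | $\mathcal O(\log m/\log\log m)$ (Theorem 6) | $o(\log m/\log\log m)$ (Theorem 10) |

The lower bounds concern the size of the output, so they hold regardless of running time. They use constant costs and also exclude sets of quasi-polynomial size. In particular, the lifting theorems of [6–8] do not extend to unboundedly many parametric covering constraints, even with an exact non-parametric oracle.

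The upper bound in the second row is algorithmic: it turns a non-parametric $\beta$-approximation into a parametric $(K+1+\epsilon)\beta$-approximation with polynomial overhead. The upper bounds in the last two rows are existence statements. We complement them with a polynomial-time $\mathcal O(\log m)$-approximation for the general problem (Theorem 7), which matches the non-parametric threshold.

The upper bounds use Carathéodory's theorem, cuttings of hyperplane arrangements [14], and the knapsack-cover inequalities of Carr et al. [15], which we separate as in [1,15]. The lower bounds borrow the encoding of low-degree polynomials by their restrictions to points and lines from low-degree testing [16].

## 2. Reducing to fixed costs and finitely many parameter values

Fix a rational $\epsilon\in(0,1]$. In Sections 2–4, *polynomial* means polynomial in $L$ and $1/\epsilon$. We use the standard fact that $h$ affine functions on $\mathbb R^K$ realize $\mathcal O(h^K)$ sign vectors, whose *cells* can be listed in polynomial time.

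We first round the costs by a subdivision in the spirit of [4,5]. Let $M=\lceil n/\epsilon\rceil$, and divide $\Lambda$ into the cells of the functions $Mc_i-hc_{i'}$, where $i,i'$ are items and $h\in\{0,\dots,M\}$. A *subproblem* consists of a cell $\sigma$, an item $i^*$, and a number $N\in\{0,\dots,nM\}$. In the subproblem, we delete all items with $c_i>c_{i^*}$ on $\sigma$. Each remaining item gets the cost
$$
\hat c_i=\min\{h\in\{0,\dots,M\}: Mc_i\le hc_{i^*}\text{ on }\sigma\}.
$$
A point $\lambda\in\sigma$ is *cheap* if some set $S$ of remaining items with $\hat c(S)\le N$ is feasible at $\lambda$. An *$\alpha$-cover* of the subproblem is a family of sets $U$ of remaining items, each with $\hat c(U)\le\alpha N$, that contains a feasible set for every cheap point.

**Proposition 1.** *The union of $\alpha$-covers of all subproblems is a $(1+\epsilon)\alpha$-approximation set.*

**Proof.** Let $S$ be optimal at $\lambda\in\sigma$. Let $i^*$ be a most expensive item of $S$ at $\lambda$, or any item if $S=\emptyset$, and put $N=\hat c(S)$. Then $\lambda$ is cheap, so the cover contains a set $U$ that is feasible at $\lambda$. Evaluating all costs at $\lambda$, we obtain
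$$
c(U)\le\frac{\alpha Nc_{i^*}}M\le\alpha\Big(c(S)+\frac{|S|\,c_{i^*}}M\Big)\le(1+\epsilon)\alpha\cdot c(S).\qquad\square
$$

There are polynomially many subproblems, so we fix one of them from now on.

The sets that are feasible at $\lambda$ are determined by the signs of the *residual demands*
$$
\rho_{j,F}(\lambda)=B_j(\lambda)-\sum_{i\in F}w_{ji}(\lambda),
$$
where $F$ ranges over all sets of items. A solvable system of strict and weak linear inequalities has a rational solution whose encoding length is polynomial in that of the longest inequality (cf. [17, Chapter 10]). Hence there is an integer $D$ of polynomial encoding length such that every $\lambda\in\sigma$ has the same feasible sets as some point $z/z_0\in\sigma$ with
$$
(z_0,z)\in\mathbb Z^{K+1},\qquad 1\le z_0\le D,\qquad\|z\|_\infty\le D.
$$
We call these points *test points* and count them once for each vector $(z_0,z)$. It suffices to cover the cheap test points, and the logarithm of their number is polynomial.

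Both of our algorithms maintain a set $P$ of *open* test points. A point may be *closed* once it is known not to be cheap, or once a set that is feasible at it has been output. The set $P$ is stored as a union of cells of a hyperplane arrangement.

The integer points of a rational polytope in fixed dimension can be counted in polynomial time [18]. We can therefore count the points of $P$ in any cell. By binary search, we can also find the value of any given rank of an affine function on $P$. This value is attained at a test point, so its encoding length does not grow during the algorithm.

Consequently, it suffices to describe a polynomial-time *round* that closes an inverse polynomial fraction of $P$ and adds polynomially many hyperplanes of polynomial encoding length. Polynomially many such rounds close all test points.

## 3. Obtaining the ratio $K+1+\epsilon$ for fixed weights

A union of solutions is feasible on the convex hull of the points at which they are feasible. This alone does not help when the cheap points are in convex position. For fixed weights, however, it is enough to dominate a point in the $m$ demand functions.

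**Proposition 2.** *There is an integer $r\in\mathcal O(m^{K^2})$ with the following property. For any points $\lambda^1,\dots,\lambda^r\in\mathbb R^K$, there are an index $a$ and a nonempty set $T$ of at most $K+1$ other indices such that*
$$
B_j(\lambda^a)\le\max_{b\in T}B_j(\lambda^b)\qquad\text{for } j=1,\dots,m.
$$

**Proof.** Let $B'_j$ be the linear part of $B_j$. For each of the $\mathcal O(m^K)$ sign vectors realized by $B'_1,\dots,B'_m$, choose a representative vector in $\mathbb R^K$, so that opposite sign vectors have opposite representatives. Let $V$ be the set of representatives. Let $V_a\subseteq V$ consist of the representatives of the differences $\lambda^b-\lambda^a$ with $b\ne a$.

Suppose that $0\in\operatorname{conv}V_a$ for some $a$. By Carathéodory's theorem, $0$ is a convex combination of at most $K+1$ vectors of $V_a$. Each $B'_j$ is nonnegative on one of them, and thus on the corresponding difference. This yields $T$.

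Otherwise, for every $a$ there is a vector $u_a$ with $u_a\cdot v>0$ for all $v\in V_a$. The signs of the products $u\cdot v$, $v\in V$, form only $\mathcal O(|V|^K)$ patterns as $u$ varies. If $r$ exceeds this bound, then $u_a$ and $u_b$ have the same pattern for some $a\ne b$. But the representative $v$ of $\lambda^b-\lambda^a$ satisfies $u_a\cdot v>0$ and $u_b\cdot(-v)>0$, a contradiction. $\square$

Assume that the weights are fixed and that a non-parametric $\beta$-approximation algorithm is available. Let $r$ be as in Proposition 2 and put $h=2mr^2$. A round consists of three steps:

**I** Let $g=\lceil|P|/h\rceil$. For each $j$, compute the values of ranks $1,1+g,1+2g,\dots$ in the nondecreasing order of the values of $B_j$ on $P$. There are at most $h$ such *thresholds*. For $\lambda\in P$, let $B_j^-(\lambda)$ be the largest threshold not exceeding $B_j(\lambda)$. The vector $B^-(\lambda)$ takes $\mathcal O((mh)^K)$ values on $P$.

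**II** For each of these demand vectors, run the $\beta$-approximation with the costs $\hat c$. If the instance is infeasible or the returned solution costs more than $\beta N$, no point with this vector is cheap, and we close all such points. Otherwise, keep the solution.

**III** Output all unions of at most $K+1$ kept solutions, and close every point at which one of them is feasible.

Each output set costs at most $(K+1)\beta N$, and the round adds polynomially many hyperplanes.

To measure the progress, draw $\lambda^1,\dots,\lambda^r$ independently and uniformly from $P$. Given $\lambda^b$, at most $g-1<|P|/h$ points $\lambda\in P$ satisfy $B_j^-(\lambda^b)<B_j(\lambda)\le B_j(\lambda^b)$. Thus, with probability at least $1-mr^2/h=1/2$, we have
$$
B_j(\lambda^a)\le B_j(\lambda^b)\ \Longrightarrow\ B_j(\lambda^a)\le B_j^-(\lambda^b)\qquad\text{for all } j\text{ and all } a\ne b.
$$
Suppose that this holds and that none of the drawn points is closed in Step II. Take $a$ and $T$ from Proposition 2. The union of the solutions kept for the points $\lambda^b$, $b\in T$, is feasible at $\lambda^a$, so $\lambda^a$ is closed in Step III.

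With probability at least $1/2$, one of the $r$ drawn points is therefore closed. The round thus closes at least a $1/(2r)$ fraction of $P$. Rescaling $\epsilon$ in Proposition 1 gives our first result:

**Theorem 3.** *Let $K$ be constant and let the weights be fixed. Suppose that a $\beta$-approximation algorithm is given for the non-parametric instances obtained by deleting items and choosing arbitrary demands and nonnegative costs. Then a $(K+1+\epsilon)\beta$-approximation set can be computed with a number of steps and calls to this algorithm that is polynomial in $L$ and $1/\epsilon$. In particular, a $(K+1+\epsilon)$-approximation set of polynomial size always exists.*

## 4. Obtaining approximations for parametric weights

We now allow all data to depend on $\lambda$. If $K=1$, take solutions of cost at most $N$ for the smallest and the largest cheap test point. Their union is feasible at both points and, by convexity, between them. It is therefore a $2$-cover, which proves:

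**Proposition 4.** *For $K=1$, every instance has a $(2+\epsilon)$-approximation set of size polynomial in $L$ and $1/\epsilon$.*

For general $K$, we set $\epsilon=1$ and make one more subdivision. At a test point, every weight is either zero or has a logarithm of polynomially bounded absolute value. Comparing the weights with zero and with the relevant powers of two therefore divides the test points into polynomially many cells. On each of them, there are constants $\hat w_{ji}\ge0$ with
$$
\hat w_{ji}\le w_{ji}(\lambda)\le2\hat w_{ji}.\tag{1}
$$
We treat each of these cells separately.

We also need the *cutting lemma* [14] in the following form. Given a list of $h$ affine functions on $\mathbb R^K$ and a number $r\ge1$, any bounded set can be covered by $\mathcal O(r^K)$ relatively open simplices, on each of which all but at most $h/r$ of the functions have constant sign. For constant $r$, the simplices can be computed in polynomial time. To get this form from the usual one, intersect the cutting with a large simplex, triangulate, and take all faces.

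### 4.1. Approximation sets of polynomial size

Let $P$ be a nonempty set of cheap test points satisfying (1). For each $\lambda\in P$, fix a feasible set $S(\lambda)$ of cost at most $N$. Let $r\ge4$ and $s=32(K+1)^2r^{K+3}$. For a nonempty set $Q\subseteq P$, let $H(Q)$ consist of the items that belong to $S(\lambda)$ for at least $|Q|/s$ points $\lambda\in Q$.

**Proposition 5.** *For every nonempty $Q\subseteq P$ and every set $J$ of constraints, $Q$ can be partitioned into an exceptional part of size $\mathcal O(|Q|/r)$ and $\mathcal O(r^K)$ regular parts with the following property. For each regular part $Q'$, there are a set $R$ with $\hat c(R)\le4(K+1)N$ and a set $J'\subseteq J$ with $|J'|\le2|J|/r$ such that $H(Q)\cup R$ satisfies all constraints of $J\setminus J'$ at all points of $Q'$.*

**Proof.** Write $H=H(Q)$ and $\rho_j=\rho_{j,H}$. Apply the cutting lemma to the functions $\rho_j$, $j\in J$, and assign each point of $Q$ to one simplex containing it. The points of simplices that receive fewer than $|Q|/r^{K+1}$ points are exceptional. There are $\mathcal O(|Q|/r)$ of them.

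Consider any other simplex $\Delta$ and its point set $Q_\Delta$. For a vertex $v$ of $\Delta$, let $\xi_v$ be the barycentric coordinate of $v$. Let $T_v$ consist of the $\lceil|Q_\Delta|/r\rceil$ points of $Q_\Delta$ with the largest values of $\xi_v$. We also declare a point exceptional if, for some $v$, its value of $\xi_v$ exceeds the minimum on $T_v$. This affects at most $(K+1)|Q_\Delta|/r$ points. The remaining points of $Q_\Delta$ form a regular part $Q'$.

Draw four points from each set $T_v$, all independently and uniformly. For each drawn point $\lambda'$, put $A(\lambda')=S(\lambda')\setminus H$, and let $R$ be the union of these sets. Then $\hat c(R)\le4(K+1)N$.

Let $\rho_j$ have constant sign on $\Delta$. If $\rho_j\le0$ there, then $H$ already satisfies constraint $j$ on $Q'$. Otherwise, $\rho_j(v)\ge0$ at all vertices. For $\lambda\in Q'$ and $\lambda'\in T_v$, we then have
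$$
\xi_v(\lambda)\rho_j(v)\le\xi_v(\lambda')\rho_j(v)\le\rho_j(\lambda')\le2\hat w_j(A(\lambda')),
$$
where the last step uses (1) and the feasibility of $S(\lambda')$. Summing over all draws yields
$$
2\rho_j(\lambda)\le\sum_{\lambda'}\hat w_j(A(\lambda')).\tag{2}
$$

Since $|T_v|\ge|Q|/r^{K+2}$, an item outside $H$ belongs to a given drawn set with probability at most $r^{K+2}/s$. By Markov's inequality, a given drawn set shares more than half of its $\hat w_j$-weight with the other drawn sets with probability at most $8(K+1)r^{K+2}/s$. By the choice of $s$, this happens for some drawn set with probability at most $1/r$. If it happens for none, then (2) gives $\hat w_j(R)\ge\rho_j(\lambda)$, so $H\cup R$ satisfies constraint $j$ on all of $Q'$.

Some outcome therefore fails for at most $|J|/r$ constraints of constant sign. At most $|J|/r$ further constraints do not have constant sign on $\Delta$. $\square$

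A single set $H(Q)$ can cost as much as $sN$. We now show that all such sets along a typical sequence of nested parts cost only $\mathcal O(sN)$ together.

Choose $r=\max\{r_0,\lceil(\log m)^{1/(2K+6)}\rceil\}$, where the constant $r_0\ge4$ ensures that the exceptional part contains at most $|Q|/8$ points. Put $h=\lfloor\log m/\log(r/2)\rfloor+1$. Then
$$
s\in\mathcal O\big(\sqrt{\log m}\big)\qquad\text{and}\qquad h\in\mathcal O(\log m/\log\log m).
$$

Starting with $Q=P$ and all constraints, apply Proposition 5 recursively to depth $2h$. A regular part continues with $J'$, and an exceptional part continues with $J$. The resulting tree has $(\mathcal O(r^K))^{2h}=m^{\mathcal O(1)}$ leaves. With each leaf, we associate the union $U$ of all sets $H(Q)$ and $R$ along its path.

Let $\lambda\in P$ be uniformly random, and let $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_{2h}$ be the parts containing it. The expected number of exceptional steps is at most $h/4$. With probability at least $3/4$, there are thus at least $h$ regular steps. In this case, no constraint remains because $m(2/r)^h<1$, and $U$ is feasible at $\lambda$.

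For an item $i$, consider the fraction of points of $Q_l$ whose solution contains $i$. This is a nonnegative martingale in $l$ with mean $y_i=\Pr[i\in S(\lambda)]$. By Doob's maximal inequality, it ever reaches $1/s$ with probability at most $sy_i$. Hence
$$
\mathbb E\Big[\hat c\Big(\bigcup_lH(Q_l)\Big)\Big]\le s\sum_i\hat c_iy_i\le sN,
$$
and this union costs at most $4sN$ with probability at least $3/4$.

The leaf sets of cost at most $(4s+8(K+1)h)N$ therefore cover at least half of $P$. Repeating the construction on the uncovered points at most $\log|P|+1$ times proves:

**Theorem 6.** *For constant $K$, every instance has an $\mathcal O(\log m/\log\log m)$-approximation set of size polynomial in $L$.*

### 4.2. A polynomial-time algorithm

Let $P$ again be the set of open test points in a cell satisfying (1). A round starts with $Q=P$, $U=\emptyset$, and the set $J$ of all constraints. It maintains the invariant that $U$ satisfies every constraint outside $J$ at every point of $Q$. While $J\ne\emptyset$, it repeats three steps:

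**I** For $j\in J$ and a set $F$ of items, let $\bar\rho_{j,F}$ be the lower median of $\rho_{j,F}$ on $Q$. If $\bar\rho_{j,F}>0$, consider the knapsack-cover inequality
$$
\sum_{i\notin F}a^F_{ji}\,y_i\ge1,\qquad\text{where } a^F_{ji}=\min\{1,\,2\hat w_{ji}/\bar\rho_{j,F}\}.\tag{3}
$$
Call it *valid at* $\lambda\in Q$ if $\rho_{j,F}(\lambda)\ge\bar\rho_{j,F}$. It is valid at half or more of the points of $Q$. By (1), it holds for the incidence vector of every set that is feasible at such a point.

Run the ellipsoid method on the system consisting of $y\ge0$, $\hat c\cdot y\le4N$, and all inequalities (3). For a queried vector $y$, check (3) only for $F=\{i:y_i\ge1/4\}$. In polynomial time, we obtain either a vector $y$ that passes all checks or an infeasible subsystem of polynomial size (cf. [17, Chapter 14]).

In the second case, Farkas' lemma provides a number $\theta\ge0$ and nonnegative multipliers for the inequalities (3) of the subsystem. Their sum $\Pi$ exceeds $4\theta N$, and the combined coefficient vector is at most $\theta\hat c$. At a cheap point, the multipliers of the valid inequalities therefore sum to at most $\theta N<\Pi/4$. On average over $Q$, they sum to at least $\Pi/2$. So they sum to at least $\Pi/4$ on a third or more of $Q$. We close these points and end the round.

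**II** In the first case, let $F=\{i:y_i\ge1/4\}$, so that $\hat c(F)\le16N$. We build a set $R$, starting with $R=\emptyset$. Call $j\in J$ *done* if $\bar\rho_{j,F}\le0$ or $\sum_{i\in R}a^F_{ji}\ge2$. For $i\notin F\cup R$, let the *gain* $g_i$ be the sum of $a^F_{ji}$ over all $j\in J$ that are not done.

If $j$ is not done, the items of $R$ contribute at most $1/2$ to (3). As long as fewer than half of the constraints in $J$ are done, we thus have $\sum_{i\notin F\cup R}g_iy_i\ge|J|/4$. Some item with positive gain then satisfies $\hat c_i\le16Ng_i/|J|$, and we add it to $R$. Each constraint contributes at most $3$ to the gains of all added items. The process therefore ends with $\hat c(R)\le48N$. We add $F\cup R$ to $U$.

**III** Let $J_1$ be the set of done constraints, so $|J_1|\ge|J|/2$. By (1), $U$ satisfies $j\in J_1$ at all points of $Q$ in the halfspace $\rho_{j,F}\le\bar\rho_{j,F}$. Each of these halfspaces contains at least half of $Q$. Hence a third or more of the points of $Q$ lie in at least $|J_1|/4$ of them.

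Apply the cutting lemma with $r=8$ to the functions $\rho_{j,F}-\bar\rho_{j,F}$, $j\in J_1$. One simplex contains $\Omega(|Q|)$ of these points, and it lies entirely in at least $|J_1|/8\ge|J|/16$ of the halfspaces. We intersect $Q$ with these halfspaces and remove their constraints from $J$.

If $J$ becomes empty, we output $U$ and close all points of $Q$. There are $\mathcal O(\log m)$ iterations, each of which adds at most $64N$ to the cost of $U$ and retains a constant fraction of $Q$. Whichever way the round ends, it closes an $m^{-\mathcal O(1)}$ fraction of $P$ and adds polynomially many hyperplanes. We obtain:

**Theorem 7.** *For constant $K$, an $\mathcal O(\log m)$-approximation set can be computed in time polynomial in $L$.*

## 5. Matching lower bounds

Both lower bounds follow from one construction. We associate parameter vectors and intended solutions with binary words. We then ensure that a solution of low cost behaves locally like a union of at most $t$ intended solutions, and that such a union is infeasible for all other words.

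Consider words $z\in\{-1,1\}^k$ with $k\ge2$. Each position $l$ is either *free* or carries a *rule* $z_l=z_{l'}z_{l''}$ with $l',l''<l$. Let $Z$ be the set of words that obey all rules.

A *chain* of length $r$ consists of free positions $l_1<\dots<l_r$ and signs $b_1,\dots,b_r$. Put $l_0=0$. The $h$-th *segment* is the set of positions strictly between $l_{h-1}$ and $l_h$, and $I_h$ is the union of the first $h$ segments.

A map $z\mapsto\lambda(z)$ from $Z$ to a rational polytope $\Lambda$ is *$t$-separating* if the following holds for every chain of length $1\le r\le t$. There are rational affine functions $B$ and $\omega_{i,b}$, for $i\in I_r$ and $b\in\{-1,1\}$, with $\omega_{i,b}\ge0$ on $\Lambda$, such that for every $z\in Z$, at the point $\lambda(z)$,

- **(a)** $\sum_{i\in I_r}\omega_{i,z_i}<B$ if $z_{l_h}=b_h$ for all $h$, and
- **(b)** $\sum_{i\in I_h}\omega_{i,z_i}\ge B$ if $h$ is the first index with $z_{l_h}\ne b_h$.

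**Proposition 8.** *For every $t$-separating map and every $\epsilon\in(0,1)$, there is a parametric covering instance on $\Lambda$ with constant costs in which every $(t+1-\epsilon)$-approximation set has at least $|Z|/t$ members. Its costs are integers, and the costs and the numbers of items and constraints are at most $(kt/\epsilon)^{\mathcal O(t+\log k)}$. Every demand is $1$ or one of the functions $B$. Every weight is $0$, one of the functions $\omega_{i,b}$, or a constant upper bound on the demands.*

**Proof.** Let $d=\lceil\log k\rceil$. Since $\binom{2d}d\ge k$, there are distinct vectors $u_1,\dots,u_k\in\{0,1\}^{2d}$ with exactly $d$ ones each. Let $\mu_i$ be the monomial with exponent vector $u_i$. Let $q$ be the smallest prime with $q\ge64(t+1)^4k^4d/\epsilon^2$, and let $\mathbb F$ be the field with $q$ elements.

For $z\in Z$, define polynomials in $e=(x,y)\in\mathbb F^{2d}\times\mathbb F^{2d}$ by
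$$
f_{z,l}(e)=\sum_{i\le l}z_i\,\mu_i(x)\quad(l=0,\dots,k),\qquad f_{z,*}(e)=\sum_{l=1}^kf_{z,l}(e)\,\mu_l(y).
$$
Put $v_{l,i}=(u_i,0)$ for $1\le i\le l\le k$, and $v_{*,i}=(0,u_i)$ for $1\le i\le k$. This defines a direction $v_{a,i}$ for at most $2k^2$ pairs $(a,i)$.

The polynomial $T\mapsto f_{z,a}(e+Tv_{a,i})$ has degree at most $d$. Since $\mu_{i'}(u_i)$ is $1$ for $i'=i$ and $0$ otherwise, its coefficient of $T^d$ is
$$
z_i\quad\text{if } a\ne *,\qquad\qquad f_{z,i}(e)\quad\text{if } a=*.\tag{4}
$$
Let $E$ be the set of points $(x,y)$ for which $x$ has no zero coordinate. Then $|E|\ge q^{4d}/2$.

*Items.* There is a *point item* $(e,p)$ of cost $1$ for every $e\in E$ and $p\in\mathbb F$. There is a *line item* $(a,i,\ell,g)$ of cost $\gamma=\lceil(t+1)\sqrt{qd}\rceil$ for every pair $(a,i)$, every line $\ell$ with direction $v_{a,i}$, and every polynomial $g$ of degree at most $d$ on $\ell$. The *answer* of a line item is the coefficient of $T^d$ in $g(e+Tv_{a,i})$, which is the same for all $e\in\ell$.

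The *intended solution* $S_z$ consists of all items $(e,f_{z,*}(e))$ and $(a,i,\ell,f_{z,a}|_\ell)$. By the choice of $q$, its cost is at most
$$
|E|+2k^2q^{4d-1}\gamma\le|E|\Big(1+8k^2(t+1)\sqrt{d/q}\Big)\le|E|\Big(1+\frac\epsilon{t+1}\Big).\tag{5}
$$

*Queries and claims.* Fix $e=(x,y)\in E$, and call $f_{z,*}(e)$ the *tag* of $z$. A *query* is a triple $(a,i,s)$ with $s\in\mathbb F$. Its items are the line items $(a,i,\ell,g)$ with $e\in\ell$ and $g(e)=s$. The set $S_z$ contains one of them if and only if $f_{z,a}(e)=s$, and the answer of this item is then given by (4).

A *claim* is a query together with a value in $\mathbb F\cup\{\bot\}$. An item *refutes* the claim if it belongs to the query and its answer differs from this value. A set refutes the claim if one of its items does.

*Constraints.* A *candidate constraint* is specified by

- a point $e=(x,y)\in E$,
- a chain of length $0\le r\le t$ and *keys* $s_1,\dots,s_r\in\mathbb F$,
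- a set $A\subseteq\mathbb F$ of at most $t$ tags, and
- a list of claims for each $p\in A$.

The list for $p$ either consists of at most six arbitrary claims or is the list $C(p,h)$ for some $1\le h\le r$. For each $h'\le h$, the list $C(p,h)$ claims that

- the query $(*,l_{h'}-1,p)$ has the value $s_{h'}$ (omitted if $l_{h'}=1$), and
- the query $(*,l_{h'},p)$ has the value $s_{h'}+b\,\mu_{l_{h'}}(x)$, where $b=b_{h'}$ for $h'<h$ and $b=-b_h$ for $h'=h$.

The demand of the candidate is the function $B$ of its chain, or $1$ if $r=0$. Its *escape items* are the point items $(e,p)$ with $p\notin A$ and all items that refute a listed claim. Their weight is a positive constant that bounds the demand on $\Lambda$ from above.

For each $h\le r$ and each position $i$ in the $h$-th segment, every non-escape item of the query $(l_h-1,i,s_h)$ with answer $b\in\{-1,1\}$ has weight $\omega_{i,b}$. All other weights are zero.

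The instance consists of those candidates that $S_z$ satisfies at $\lambda(z)$ for every $z\in Z$. It has $q^{\mathcal O(d)}$ items and at most $q^{\mathcal O(d+t)}$ constraints. Since $t<q$, every constraint has an escape item, so the set of all items is always feasible.

By (5), a $(t+1-\epsilon)$-approximate solution at $\lambda(z)$ costs less than $(t+1)|E|$. It remains to show that a set $U$ of such cost is feasible at $\lambda(z)$ for at most $t$ words $z$. We proceed in three steps.

**I** *Choosing the point.* Suppose that $U$ contains $\nu$ line items with the same triple $(a,i,\ell)$. Any two of their polynomials agree on at most $d$ points. So there are at most $\min\{q,d\nu^2\}\le\nu\sqrt{qd}$ points of $\ell$ at which two of them agree.

Call $e\in E$ *bad* if $U$ contains more than $t$ point items at $e$ or two items of one query at $e$. By the choice of $\gamma$, the number of bad points is at most the cost of $U$ divided by $t+1$. We can thus fix a point $e=(x,y)\in E$ that is not bad.

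Let $A=\{p:(e,p)\in U\}$. The *claims of $U$* assign to each query the answer of its item in $U$, or $\bot$ if there is no such item. The set $U$ refutes none of its own claims.

**II** *Decoding at most $t$ words.* Call $p\in A$ *dead* if there is a list of at most six claims of $U$ such that every $S_z$ with tag $p$ refutes one of them. Otherwise, call $p$ *live*. For a live tag $p$, any six claims of $U$ are thus left unrefuted by some $S_z$ with tag $p$.

Let $p$ be live. Let $\phi_l$ be the value that $U$ claims for $(*,l,p)$, and put $\phi_0=0$. If $S_z$ has tag $p$ and does not refute this claim, then $\phi_l=f_{z,l}(e)$ by (4). Applying this to the claims for $l-1$ and $l$ shows that
$$
\phi_l-\phi_{l-1}=z^p_l\,\mu_l(x)
$$
for a sign $z^p_l$, which is unique because $\mu_l(x)\ne0$. Every $S_z$ with tag $p$ that refutes neither of these claims has $z_l=z^p_l$.

A rule involves three positions and hence at most six claims. It follows that $z^p\in Z$, and summing the differences gives $\phi_l=f_{z^p,l}(e)$ for all $l$.

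For $i\le l$, consider the claims of $U$ that define $\phi_{i-1}$, $\phi_i$, and $\phi_l$, together with its claim for $(l,i,\phi_l)$. Some $S_z$ with tag $p$ refutes none of them. This set contains an item of the last query with answer $z_i=z^p_i$. Therefore,
$$
U\text{ contains exactly one item of }(l,i,f_{z^p,l}(e)),\text{ and its answer is } z^p_i.\tag{6}
$$

**III** *Excluding all other words.* Let $z\in Z$ differ from $z^p$ for every live $p$. The first position at which $z$ and $z^p$ differ is free, since both words obey the rules. Let $l_1<\dots<l_r$ be the positions that arise in this way, so $r\le t$. Put $b_h=z_{l_h}$ and $s_h=f_{z,l_h-1}(e)$.

Form the candidate with this chain, these keys, the point $e$, and the set $A$. A dead tag receives a list of at most six claims witnessing that it is dead. A live tag $p$ whose word first differs from $z$ at $l_h$ receives $C(p,h)$.

By Step II, all listed claims are claims of $U$. So $U$ contains no escape item. For each $h$, some word $z^p$ agrees with $z$ before $l_h$. By (6), the weight of $U$ is therefore $\sum_{i\in I_r}\omega_{i,z_i}$, and (a) shows that $U$ violates the candidate at $\lambda(z)$. If $r=0$, the weight is $0$ and the demand is $1$, with the same conclusion.

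Finally, we check that the candidate belongs to the instance. Let $z'\in Z$. If $S_{z'}$ contains an escape item, it satisfies the candidate. Otherwise, the tag $p$ of $z'$ lies in $A$ and is live, and $S_{z'}$ refutes no claim of its list $C(p,h)$. By (4), we have $f_{z',l_{h'}-1}(e)=s_{h'}$ for all $h'\le h$, and $h$ is the first index with $z'_{l_h}\ne b_h$. Thus $S_{z'}$ contains an item of weight $\omega_{i,z'_i}$ for every $i\in I_h$. By (b), it satisfies the candidate at $\lambda(z')$.

Hence $U$ can be feasible at $\lambda(z)$ only if $z$ is one of the at most $t$ words $z^p$. $\square$

### 5.1. Fixed weights

Let all $k$ positions be free. Put $G=Kk^{K-1}$, $\Gamma=2G+1$, and
$$
\lambda(z)=\sum_{i=1}^kz_i\,\Gamma^{-i}\cdot(1,i,\dots,i^{K-1})\in\Lambda=[-1,1]^K.
$$
We show that this map is $K$-separating with constant functions $\omega_{i,b}$.

Given a chain of length $r\le K$, let $\theta$ be the polynomial of degree less than $r$ with $\theta(l_h)=b_h$ for all $h$. Lagrange's formula gives $|\theta(i)|\le G$ for $1\le i\le k$. Write $\theta_i=\theta(i)\Gamma^{-i}$. The coefficients of $\theta$ define a linear function $\varphi$ on $\mathbb R^K$ with $\varphi(\lambda(z))=\sum_i\theta_iz_i$. Set
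$$
\omega_{i,b}=|\theta_i|+b\,\theta_i\ge0,\qquad B(\lambda)=\varphi(\lambda)+\sum_{i\in I_r}|\theta_i|-\sum_{h<r}\Gamma^{-l_h}.
$$
Then
$$
B(\lambda(z))=\sum_{i\in I_r}\omega_{i,z_i}+\sum_{h<r}(b_hz_{l_h}-1)\Gamma^{-l_h}+b_rz_{l_r}\Gamma^{-l_r}+\sum_{i>l_r}\theta_iz_i.
$$

This sum has one term for each position $i$, of absolute value at most $2G\Gamma^{-i}$. The terms after any position $l$ thus total less than $\Gamma^{-l}$ in absolute value.

In case (a), the first nonzero term of $B-\sum_{i\in I_r}\omega_{i,z_i}$ is $\Gamma^{-l_r}$, so this difference is positive. In case (b), the first nonzero term of $B-\sum_{i\in I_h}\omega_{i,z_i}$ belongs to position $l_h$ and is at most $-\Gamma^{-l_h}$, so this difference is negative.

All coefficients have encoding length polynomial in $k$. For constant $K$ and $\epsilon$, Proposition 8 with $t=K$ gives instances with $\log L\in\mathcal O(\log^2k)$ that require $2^k/K$ solutions. Expressing $k$ in terms of $L$ yields:

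**Theorem 9.** *For every $K\ge1$ and $\epsilon\in(0,1)$, there are a constant $c>0$ and arbitrarily large instances with $K$ parameters, fixed weights, and constant costs in which every $(K+1-\epsilon)$-approximation set has at least $2^{2^{c\sqrt{\log L}}}$ members.*

### 5.2. Parametric weights

If the weights may depend on the parameters, two parameters suffice to separate chains of every length.

Let $\kappa\ge2$. A word consists of $\kappa$ blocks, and block $a$ is
$$
(\sigma_a,\ \sigma_a\sigma_1,\ \dots,\ \sigma_a\sigma_{a-1}),
$$
where $\sigma_1,\dots,\sigma_\kappa$ are the free signs. Thus $k=\kappa(\kappa+1)/2$ and $|Z|=2^\kappa$.

Put $\delta=2^{-\kappa}/(8k)$ and $D_a=\sum_{a'\ge a}\sigma_{a'}2^{-a'}$. The number $D_a$ has sign $\sigma_a$ and satisfies $2^{-\kappa}\le|D_a|\le1$. Define
$$
\lambda(z)=\Big(D_1,\ \sum_{a=1}^\kappa\delta^a|D_a|\Big)\in\Lambda=[-1,1]^2.
$$

Consider a chain whose positions are the first positions of the blocks $a_1<\dots<a_r$. Put $\tau_{a_h}=b_h$, and put $\tau_a=\sigma_a$ for all other blocks. Let
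$$
\Psi(z,\lambda)=\lambda_2-\sum_{a\le a_r}\delta^a\tau_a\Big(\lambda_1-\sum_{a'<a}\tau_{a'}2^{-a'}\Big)-2^{-\kappa}\delta^{a_r}.
$$
Let $I'\subseteq I_r$ consist of the positions in the blocks $a<a_r$ that contain no chain position. Expanding the products gives
$$
\Psi(z,\lambda)=\psi_0(\lambda)+\sum_{i\in I'}z_i\,\psi_i(\lambda)
$$
with affine functions $\psi_0,\psi_i$ that depend only on the chain.

In this expansion, the coefficient of a product $\sigma_a\sigma_{a'}$ with $a'<a$ has absolute value at most $\delta^a$. The coefficient of $\sigma_a$ has absolute value at most $\delta^a(|\lambda_1|+1)+\sum_{a''>a}\delta^{a''}$. Hence $|\psi_i|\le3\delta^{a(i)}$ on $\Lambda$, where $a(i)$ is the block of position $i$. We set
$$
\omega_{i,b}=3\delta^{a(i)}+b\,\psi_i\quad(i\in I'),\qquad B=\sum_{i\in I'}3\delta^{a(i)}-\psi_0,
$$
and $\omega_{i,b}=0$ for $i\in I_r\setminus I'$. Then $0\le\omega_{i,b}\le6\delta^{a(i)}$ on $\Lambda$, and $\sum_{i\in I_r}\omega_{i,z_i}-B=\Psi$.

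In case (a), we have $\tau_a=\sigma_a$ for all $a$. The summands with $a\le a_r$ cancel against the corresponding terms of $\lambda_2$, so
$$
\Psi(z,\lambda(z))=\sum_{a>a_r}\delta^a|D_a|-2^{-\kappa}\delta^{a_r}<0.
$$

In case (b), the summands with $a<a_h$ cancel in the same way. Block $a_h$ contributes $2\delta^{a_h}|D_{a_h}|$, and every later block $a$ contributes at least $-2\delta^a$. Therefore,
$$
\Psi(z,\lambda(z))\ge2^{-\kappa}\delta^{a_h}-2\kappa\,\delta^{a_h+1}\ge6k\,\delta^{a_h+1}.
$$
All positions of $I_r\setminus I_h$ with nonzero weight lie in blocks after $a_h$. Their total weight is thus at most $6k\delta^{a_h+1}$, and (b) follows.

The map is consequently $t$-separating for every $t$, and all coefficients have encoding length polynomial in $k$. Given an integer $C\ge1$, we apply Proposition 8 with $\kappa=t^{C+1}$ and $\epsilon=1/2$. The resulting instance has $\log m\le\log L\in\mathcal O(t\log t)$, with a constant depending on $C$. Hence $t\in\Omega(\log m/\log\log m)$.

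Every $t$-approximation set has at least $2^\kappa/t$ members, which exceeds $2^{(\log L)^C}$ for large $t$. Moreover, $m\ge|E|$ grows with $t$, because the candidate with $r=0$ and $A=\emptyset$ belongs to the instance for each $e\in E$. Adding unused parameters if $K>2$, we arrive at the counterpart of Theorem 6:

**Theorem 10.** *For every $K\ge2$ and $C\ge1$, there are a constant $c>0$ and instances with $K$ parameters, constant costs, and arbitrarily large $m$ in which every $(c\log m/\log\log m)$-approximation set has at least $2^{(\log L)^C}$ members.*
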